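# ERROR BOUNDS BETWEEN THE GAP FUNCTION AND ITS SQUARE ROOT FOR GENERALIZED BILEVEL PROGRAMMING PROBLEMS WITH A STRONGLY MONOTONE LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the lower level of a generalized bilevel programming problem is a Lipschitz, strongly monotone variational inequality over a closed convex set. The square root of its gap function $G_0$ is then always a uniform parametric error bound, while $G_0$ itself is one only sometimes. We ask what lies in between. For an affine operator, a fixed lower level feasible set, and a convex set of upper level decisions, we prove that any bound of order $o(\sqrt{G_0/\log(1/G_0)})$ forces the follower's reaction to be affine. A convex set in $R^5$ shows that $o$ cannot be replaced by $O$. When the leader can perturb the operator in every direction without moving the feasible set, we prove that any bound of order $o(\sqrt{G_0})$ improves automatically to a bound by $G_0$, and we characterize geometrically when this happens. This second result allows nonlinear operators and moving sets. Examples show that it fails without the assumption on the leader, and that it fails for the Karush–Kuhn–Tucker complementarity term.

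**Key words.** generalized bilevel programming problems, variational inequalities, gap function, uniform parametric error bounds, exact penalization, rigidity

**AMS subject classifications.** 49J40, 90C31, 90C33

## 1. Introduction

The subject of this paper is the *generalized bilevel programming problem*

$$\text{GBLP}\qquad \text{minimize } f(x,y)\quad\text{subject to } x\in X,\ y\in S(x), \tag{1}$$

where $X\subset R^n$ and
$$S(x)=\{y\in U(x):\langle F(x,y),y-z\rangle\le 0\ \ \forall z\in U(x)\}.$$
The leader chooses $x$, and the follower reacts by solving a variational inequality. We write $\mathrm{Gr}\,U$ and $\mathrm{Gr}\,S$ for the graphs of $U$ and $S$ over $X$.

Our standing assumptions are that each $U(x)\subset R^m$ is closed and convex, that $F$ is continuous, and that there are $\nu,L_F>0$ such that
$$\langle F(x,y)-F(x,z),y-z\rangle\ge\nu\|y-z\|^2,\qquad \|F(x,y)-F(x,z)\|\le L_F\|y-z\| \tag{2}$$
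for all $x\in X$ and $y,z\in U(x)$. If $U(x)\neq\emptyset$, then $S(x)$ consists of a single point $y(x)$, which we call the *reaction*.

The *gap function* (see [6]) is
$$G_0(x,y):=\sup\{\langle F(x,y),y-z\rangle: z\in U(x)\}.$$
On $\mathrm{Gr}\,U$ it vanishes exactly at the feasible points of (1), and the choice $z=y(x)$ gives
$$\nu\|y-y(x)\|^2\le G_0(x,y). \tag{3}$$

By a *gauge* we mean a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We put $\omega(\infty)=\infty$. Following Ye, Zhu, and Zhu [15], we call $\omega(G_0)$ a *uniform parametric error bound* in $\Omega\subset\mathrm{Gr}\,U$ if, for some $\delta>0$,
$$\|y-y(x)\|\le\delta\,\omega(G_0(x,y))\qquad\forall (x,y)\in\Omega. \tag{4}$$
The bound holds *near* a point if $\Omega$ is a neighborhood of that point in $\mathrm{Gr}\,U$. Such bounds make $\omega(G_0)$ an exact penalty term for GBLP.

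Two gauges appear in [15]. The gauge $\sqrt t$ is always available by (3), but the resulting penalty is generally not Lipschitz. The gauge $t$ is available under conditions due to Marcotte and Zhu [11]: the constraints are linear, and either geometric stability or linear independence with strict complementarity holds [15, Props. 3.9 and 3.11]. The same two exponents occur in the work of Luo et al. [10] on the Karush–Kuhn–Tucker (KKT) formulation of affine problems.

For a single variational inequality, linear bounds by gap functions have been studied through weak sharpness [9, 12]. The gap function is also a Fenchel–Young gap, for which Carlier [3] proved a general quadratic lower bound; see [1, 4] for refinements. Recently, for a fixed polytope, Kalmoun [8] determined penalty parameters for which $G_0$ and $\sqrt{G_0}$ preserve local minimizers. He also gave a direct proof of the linear bound under geometric stability.

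In this paper we ask: *for which lower level problems can the square root be improved at all?* We have not found this question in the literature. Since convex sets can have any order of contact with their supporting hyperplanes, one might expect many problems with exponents such as $2/3$ and with curved reactions. The answer is much more restrictive. Put
$$\Lambda(t):=\log(3+1/t),\qquad \omega_*(t):=\sqrt{t/\Lambda(t)}\quad (t>0),\qquad \omega_*(0):=0.$$

* Let $X$ be convex, $U$ fixed, and $F$ affine with a positive definite matrix in $y$. If (4) holds near every feasible point with $\omega=o(\omega_*)$, then the reaction is affine (Theorem 3.1). In particular this applies to every power $t^\alpha$ with $\alpha>1/2$. No regularity of $U$ and no rank condition are needed.
* The logarithm is sharp. The gauge $\omega_*$ is compatible with a reaction that is affine on no interval (Theorem 3.3).
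* If the leader has full control of $F$ (Definition 4.1), then even the logarithmic improvement disappears. Any gauge $\omega(t)=o(\sqrt t)$ can be replaced by $t$, and such a gauge exists exactly when the feasible sets are uniformly flat at the nearby solutions (Theorem 4.3). Here $F$ may be nonlinear, and $U(x)$ may depend on $x$, even discontinuously.

Section 2 collects elementary facts and relates (4) to exact penalization. Section 3 treats affine problems, and section 4 treats fully controlled problems. In section 5 we give examples in which intermediate exponents do occur.

Throughout, $\mathbb B$ is the open unit ball, and $o(\cdot)$ for gauges refers to $t\downarrow0$. The letter $C$ denotes positive constants that depend only on the fixed data of a proof. We write $a\asymp b$ if $a\le Cb$ and $b\le Ca$.

## 2. The gap function and exact penalization

Let $U\subset R^m$ be nonempty, closed, and convex, with normal cone $N_U$ and projection $P_U$. Put $\Gamma_U:=\{(y,v):y\in U,\ v\in N_U(y)\}$. For $y\in U$ and $v\in R^m$, define
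$$\gamma_U(y,v):=\sup_{z\in U}\langle v,z-y\rangle,\qquad h_U(y,v):=y-P_U(y+v).$$
Then $\gamma_U\ge0$, with equality exactly on $\Gamma_U$, and $G_0(x,y)=\gamma_{U(x)}(y,-F(x,y))$. We omit the subscript when the set is clear. The following facts are standard (cf. [1, 3, 13]).

LEMMA 2.1. *Let $(y_i,v_i)\in\Gamma$ for $i=1,\dots,4$, and let $y\in U$, $v\in R^m$. Then*

(i) $\gamma(y_1,v_2)=\langle v_2,y_2-y_1\rangle$, *and hence* $\gamma(y_1,v_2)+\gamma(y_2,v_1)=\langle y_2-y_1,v_2-v_1\rangle$;

(ii) $\gamma\big(\frac{y_1+y_2}2,\frac{v_3+v_4}2\big)\le\frac14\sum_{i=1}^2\sum_{j=3}^4\gamma(y_i,v_j)$;

(iii) $\gamma(y,v)\ge\langle y_1-y,v-v_1\rangle$;

(iv) $(y-h(y,v),\,v+h(y,v))\in\Gamma$.

*Proof.* The supremum defining $\gamma(y_1,v_2)$ is attained at $z=y_2$, which gives (i). Statement (ii) holds because $\gamma$ is convex in each variable separately. For (iii), use $\gamma(y,v)\ge\langle v,y_1-y\rangle$ and $\langle v_1,y_1-y\rangle\ge0$. Statement (iv) is the characterization of the projection. □

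By (i), $\Gamma$ is monotone. We shall also use the projection bound
$$\frac{\|h\|}{2+L_F}\le\|y-y(x)\|\le\frac{1+L_F}{\nu}\|h\|,\qquad h=h_{U(x)}(y,-F(x,y)), \tag{5}$$
valid on $\mathrm{Gr}\,U$. The right inequality is due to Pang [14]; see [15, Prop. 3.15]. The left one holds because $h$, as a function of $y$, is Lipschitz with constant $2+L_F$ and vanishes at $y(x)$.

Given $\delta>0$ and a gauge $\omega(t)=o(\sqrt t)$, we write
$$\varepsilon(t):=\sup_{0<\tau\le t}\frac{\delta^2\omega(\tau)^2}{\tau}. \tag{6}$$
This function is nondecreasing and tends to $0$ with $t$. If $\omega=o(\omega_*)$, then $\varepsilon(t)=o(1/\Lambda(t))$.

The next observation shows that our restrictions on error bounds are also restrictions on exact penalties. Its first half is the argument of [15, Thm. 2.6].

PROPOSITION 2.2. *Suppose that the reaction is continuous, and let $(x^*,y^*)\in\mathrm{Gr}\,S$. For a gauge $\omega$, the following are equivalent.*

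(a) *$\omega(G_0)$ is a uniform parametric error bound near $(x^*,y^*)$.*

(b) *Whenever $f$ is continuous, $f$ is Lipschitz in $y$ uniformly in $x$, and $(x^*,y^*)$ is a local solution of* GBLP, *this point is a local minimizer of $f+\mu\omega(G_0)$ over $\mathrm{Gr}\,U$ for some $\mu>0$.*

*Proof.* Assume (a), and let $L$ be the Lipschitz constant of $f$. Near $(x^*,y^*)$ we have
$$f(x,y)+L\delta\,\omega(G_0(x,y))\ge f(x,y(x))\ge f(x^*,y^*).$$
Conversely, apply (b) to $f(x,y)=-\|y-y(x)\|$, which vanishes on $\mathrm{Gr}\,S$. □

## 3. Affine lower level problems

In this section $U(x)=U$ is a fixed nonempty closed convex set and
$$F(x,y)=My+Qx+q,\qquad \langle Md,d\rangle\ge\nu\|d\|^2\quad\forall d\in R^m.$$
The matrix $M$ need not be symmetric, and $Q$ is arbitrary. By strong monotonicity, the reaction is Lipschitz continuous.

### 3.1. Bounds below the logarithmic threshold

THEOREM 3.1. *Let $X$ be convex, and let $\omega$ be a gauge with $\omega=o(\omega_*)$. Suppose that $\omega(G_0)$ is a uniform parametric error bound near every point of $\mathrm{Gr}\,S$. Then $y(\cdot)$ is affine on $X$, and*
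$$\langle F(x',y(x')),\,y(x)-y(x')\rangle=0\qquad\forall x,x'\in X. \tag{7}$$

Thus all reactions lie in the face of $U$ exposed by any one of the vectors $-F(x',y(x'))$. The lower level of GBLP is then just a linear equation.

*Proof.* Fix $x_0,x_1\in X$. For $s\in[0,1]$ put
$$x_s=x_0+s(x_1-x_0),\qquad y_s=y(x_s),\qquad v_s=-F(x_s,y_s).$$
Then $(y_s,v_s)\in\Gamma$, and $My_s+v_s=p_0+s\bar p$ for fixed vectors $p_0,\bar p$.

By compactness, (4) holds with a single $\delta$ on a uniform neighborhood of the curve $(x_s,y_s)$. By (3), this neighborhood contains every $(x_s,y)\in\mathrm{Gr}\,U$ with sufficiently small gap. Put $\varepsilon_k:=\varepsilon(2^{-k})$, so that $\varepsilon_k=o(1/k)$. For all large $k$, all $s$, and all $d$ with $y_s+d\in U$, we obtain
$$\gamma(y_s+d,v_s-Md)\le2^{-k}\ \Longrightarrow\ \|d\|^2\le\varepsilon_k\,\gamma(y_s+d,v_s-Md). \tag{8}$$

For an interval $I=[s,s']\subset[0,1]$, define
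$$\beta(I):=\langle y_{s'}-y_s,v_{s'}-v_s\rangle\ge0,\qquad \kappa_k:=\sup\{\beta(I)/|I|^2:|I|=2^{-k}\}.$$
We show that $\kappa_k$ must decay at a certain rate, and then that it cannot decay so fast unless it is zero.

*Step 1: decay.* Let $I=[s,s']$ have length $r=2^{-k}$, with $k$ large. Strongly monotone variational inequalities are solvable, so for each $w\in R^m$ there is a pair $(a,b)$ with
$$(y_s+a,v_s+b)\in\Gamma,\qquad Ma+b=w.$$
Since $\langle a,b\rangle\ge0$, we have $\nu\|a\|\le\|w\|$, and so $\|a\|+\|b\|\le C\|w\|$.

Now let $(a,b)=(y_{s'}-y_s,v_{s'}-v_s)$, which corresponds to $w=r\bar p$. Let $(a',b')$ correspond to $w=-Ma$, and let $(a'',b'')$ correspond to $w=-b$. All six vectors have norm at most $Cr$.

For $d=(a+a')/2$ and for $d=a''/2$, the point $(y_s+d,v_s-Md)$ equals, respectively,
$$\Big(y_s+\frac{a+a'}2,\ v_s+\frac{0+b'}2\Big)\qquad\text{and}\qquad\Big(y_s+\frac{0+a''}2,\ v_s+\frac{b+b''}2\Big).$$
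By Lemma 2.1(i) and (ii), $\gamma\le Cr^2\le2^{-k}$ at both points. Hence (8) shows that the four vectors
$$a+a',\qquad b'=-M(a+a'),\qquad a'',\qquad b+b''=-Ma''$$
have norm at most $Cr\sqrt{\varepsilon_k}$. Monotonicity gives
$$0\le\langle a'-a'',b'-b''\rangle\le-\langle a,b\rangle+Cr^2\sqrt{\varepsilon_k}.$$
Since $\langle a,b\rangle=\beta(I)$, it follows that
$$\kappa_k\le C\sqrt{\varepsilon_k}\le Ck^{-1/2}. \tag{9}$$

*Step 2: comparison of scales.* Let $I_1,I_2$ be the left and right halves of an interval $I$, and let $a_1,a_2$ be the increments of $y_s$ over them. Then
$$\beta(I_j)=\langle a_j,\tfrac12|I|\bar p-Ma_j\rangle,\qquad \beta(I)=\langle a_1+a_2,|I|\bar p-M(a_1+a_2)\rangle.$$
The parallelogram law yields
$$\beta(I)=2\beta(I_1)+2\beta(I_2)+\langle M(a_2-a_1),a_2-a_1\rangle. \tag{10}$$

Let $s$ be the midpoint of $I$, and take $d=(a_2-a_1)/2$. Because $My_s+v_s$ is affine in $s$, the point $(y_s+d,v_s-Md)$ is the average of the two points of $\Gamma$ belonging to the ends of $I$. By Lemma 2.1(i) and (ii), its gap is at most $\beta(I)/4$. For $|I|=2^{-k}$ with $k$ large, (8) therefore gives $\|a_2-a_1\|^2\le\varepsilon_k\beta(I)$. Inserting this into (10), we obtain
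$$(1-\|M\|\varepsilon_k)\,\kappa_k\le\kappa_{k+1}. \tag{11}$$

*Step 3: conclusion.* Choose $k_0\ge1$ such that (9), (11), and $\|M\|\varepsilon_k\le1/(4k)$ hold for all $k\ge k_0$. For $k>k_0$,
$$\kappa_{k_0}\le\kappa_k\prod_{j=k_0}^{k-1}\Big(1-\frac1{4j}\Big)^{-1}\le Ck^{-1/2}k^{1/4}.$$
Letting $k\to\infty$ shows that $\beta(I)=0$ for every interval of length $2^{-k_0}$.

By (10), $\beta(I)=0$ implies $a_1=a_2$ and $\beta(I_1)=\beta(I_2)=0$. Repeated bisection and continuity show that $y_s$ is affine on every interval of length $2^{-k_0}$, and hence on $[0,1]$. Then $v_s$ is affine too, so
$$\beta([0,1])=4^{k_0}\beta([0,2^{-k_0}])=0.$$
Lemma 2.1(i) now gives $\langle v_1,y_1-y_0\rangle=0$. Since $x_0,x_1$ were arbitrary, both assertions follow. □

*Remark* 3.2. The theorem can be localized by intersecting $X$ with a ball. Suppose that the reaction is not affine on any neighborhood of $x^*$ in $X$. Then, by Proposition 2.2 and its proof, there is a Lipschitz objective for which no penalty $G_0^\alpha$ with $\alpha>1/2$ is exact at $(x^*,y(x^*))$.

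The assumption that $U$ is fixed cannot be dropped. For $U(x)=[x^2,\infty)$ and $F(x,y)=y+1$, we have $y(x)=x^2$ and $G_0(x,y)\ge y-x^2$.

### 3.2. Sharpness of the threshold

THEOREM 3.3. *There are a compact convex set $U\subset R^5$ and a compact interval $X$ of positive length with the following properties for $F(x,y)=y-xe_1$.*

(a) *$\omega_*(G_0)$ is a uniform parametric error bound in $X\times U$.*

(b) *The reactions $y(x)$ are distinct exposed points of $U$. In particular, $y(\cdot)$ is affine on no interval.*

Here the follower simply projects the point $xe_1$ onto $U$, so the example is a classical bilevel program. Before proving the theorem we construct a planar curve whose direction oscillates at every scale. Lacunary series are a classical tool for this purpose. We use the inequality $\|g\|_4\le C\|g\|_2$ on $[0,1]$, valid with an absolute constant for every series $g(s)=\sum_{j\ge1}c_j\cos(2^{j+1}\pi s)$ with square-summable coefficients [16, Chap. V, Thm. 8.20].

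LEMMA 3.4. *There is a 1-Lipschitz curve $\zeta:R\to\mathbb C$ with the following properties, where $r=|s'-s|$. For all sufficiently small $r>0$,*
$$r^2-|\zeta(s')-\zeta(s)|^2\asymp r^2/\Lambda(r). \tag{12}$$
*For every $s$ and every $\rho\in(0,1/2]$, there is $z\in\mathbb C$ with $|z|=1$ such that*
$$|\zeta(s')-\zeta(s)-(s'-s)z|\le C\,\frac{\rho+r^2/\rho}{\Lambda(\rho)}\qquad\forall s'. \tag{13}$$
*The constants do not depend on $s,s',\rho$.*

*Proof.* Define
$$\theta(s):=\sum_{j\ge1}\frac{\cos(2^{j+1}\pi s)}j,\qquad \zeta(s):=\int_0^se^{i\theta(t)}\,dt,$$
where the series converges locally in $L^2$. Write $\theta=\theta_k+\eta_k$, with $\theta_k$ containing the terms $j<k$. Then $|\theta_k'|\le C2^k/k$.

The function $\eta_k$ has period $2^{-k}$. On any interval of this length, with normalized measure, it has mean zero and satisfies
$$\frac1{2k}\le\|\eta_k\|_2^2\le\frac1k,\qquad \|\eta_k\|_4^2\le\frac Ck.$$
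With $z=e^{i\theta_k(s)}$, we have for almost every $t$
$$|e^{i\theta(t)}-z(1+i\eta_k(t))|\le C\frac{2^k|t-s|}k+\frac{\eta_k(t)^2}2. \tag{14}$$

For an interval $I$, put
$$D(I):=|I|^2-\Big|\int_Ie^{i\theta}\Big|^2=\frac12\int_I\int_I|e^{i\theta(t)}-e^{i\theta(t')}|^2\,dt\,dt'.$$
The number $\sqrt{D(I)}/|I|$ is the normalized $L^2(I)$ distance from $e^{i\theta}$ to the constants. If $|I|=2^{-k}$, then (14) with $s\in I$ shows that this distance is $\|\eta_k\|_2+O(1/k)$. Thus $D(I)\asymp|I|^2/k$ for large $k$. Since $D$ increases with the interval, (12) follows.

For (13), choose $k\ge1$ with $2^{-k-1}<\rho\le2^{-k}$, so that $k\asymp\Lambda(\rho)$. Let $J$ be the interval between $s$ and $s'$. Termwise integration and periodicity give, respectively,
$$\Big|\int_J\eta_k\Big|\le\frac{2^{-k}}k,\qquad \int_J\eta_k^2\le\frac{r+2^{-k}}k.$$
Now integrate (14) over $J$ and use $r\le\rho+r^2/\rho$. □

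*Proof of Theorem* 3.3. Write $\zeta=\zeta_1+i\zeta_2$, and wrap this curve onto the unit sphere of $\mathbb C^2=R^4$ by setting
$$\xi(s):=2^{-1/2}\big(e^{i\sqrt2\zeta_1(s)},\,e^{i\sqrt2\zeta_2(s)}\big).$$
For $|s|\le1$, define vectors in $R\times R^4$ by
$$Y(s):=\Big(\tan s,\frac{\xi(s)}{\cos s}\Big),\qquad W(s):=\Big(\tan s,-\frac{\xi(s)}{\cos s}\Big).$$
Then $Y(s)+W(s)=(2\tan s)e_1$ and $\langle W(s),Y(s)\rangle=-1$. Consequently,
$$\phi(s,s'):=\langle W(s),Y(s)-Y(s')\rangle=\frac{\langle\xi(s),\xi(s')\rangle-\cos(s-s')}{\cos s\cos s'}.$$
With $r=|s'-s|$, expansion of the cosines gives
$$\langle\xi(s),\xi(s')\rangle-\cos r=\tfrac12\big(r^2-|\zeta(s')-\zeta(s)|^2\big)+O(r^4).$$
By (12), we can fix $\sigma\in(0,1/2]$ such that
$$\phi(s,s')\asymp r^2/\Lambda(r)\qquad\text{for distinct } s,s'\in[-2\sigma,2\sigma]. \tag{15}$$

Set
$$U:=\mathrm{co}\,\{Y(s):|s|\le2\sigma\},\qquad X:=\{2\tan s:|s|\le\sigma\}.$$
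By (15), $Y(s)$ is the unique maximizer of $\langle W(s),\cdot\rangle$ over $U$. Hence $y(2\tan s)=Y(s)$, and (b) holds.

The point $Y(s)$ is a smooth function of $(s,\zeta(s))$, and $\rho\Lambda(\rho)$ is bounded for $\rho\le1/2$. Taylor's formula and (13) therefore give, for $|s|\le\sigma$ and $0<\rho\le\sigma$, a vector $a=a(s,\rho)$ such that
$$\|Y(s')-Y(s)-(s'-s)a\|\le C\,\frac{\rho+r^2/\rho}{\Lambda(\rho)}\le C\Big(\frac\rho{\Lambda(\rho)}+\frac{\phi(s,s')}\rho\Big) \tag{16}$$
whenever $|s'|\le2\sigma$. The second inequality is clear for $r\le\rho$. For $r>\rho$ it follows from (15) and $\Lambda(r)\le\Lambda(\rho)$. The first coordinate of $a$ is $1/\cos^2s$, so $\|a\|\ge1$.

To prove (a), fix $x=2\tan s\in X$ and a convex combination $y=\sum_j\lambda_jY(s_j)\in U$. Put $d=y-Y(s)$ and $G=G_0(x,y)$. Since $-F(x,y)=W(s)-d$, testing the gap at $Y(s')$ gives
$$G\ge\|d\|^2+\sum_j\lambda_j\phi(s,s_j)-\phi(s,s')-\langle d,Y(s')-Y(s)\rangle. \tag{17}$$
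The choice $s'=s$ shows that $\|d\|^2\le G$ and $\sum_j\lambda_j\phi(s,s_j)\le G$.

As $U$ is bounded, it suffices to consider small $G>0$. Take $\rho:=\sqrt{G\Lambda(G)}\le\sigma$. Then $\Lambda(\rho)\asymp\Lambda(G)$, so
$$\frac\rho{\Lambda(\rho)}\asymp\frac G\rho=\omega_*(G),\qquad \phi(s,s\pm\rho)\le CG.$$
Averaging (16) over the points $s_j$, with $\tau=\sum_j\lambda_j(s_j-s)$, we obtain
$$\|d-\tau a\|\le C\omega_*(G).$$
This bounds the component of $d$ orthogonal to $a$.

Next, take $s'=s\pm\rho$ in (17) and use the first inequality of (16). This gives
$$\rho\,|\langle d,a\rangle|\le CG+C\|d\|\,\rho/\Lambda(\rho).$$
Since $\|d\|\le\sqrt G$, it follows that $|\langle d,a\rangle|\le C\omega_*(G)$. As $\|a\|\ge1$, this bounds the component of $d$ along $a$. Hence $\|d\|\le C\omega_*(G)$. □

## 4. Fully controlled lower level problems

We return to general $F$ and $U(x)$ under the standing assumptions. Fix $(x^*,y^*)\in\mathrm{Gr}\,S$, and put $v^*=-F(x^*,y^*)$. Two notions are needed.

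DEFINITION 4.1. *The leader has* full control of $F$ *at $(x^*,y^*)$ if for every neighborhood $N$ of $x^*$ there is $r>0$ with the following property. Whenever $(x,y)\in\mathrm{Gr}\,U$, $v\in R^m$, and $x,y,v$ are within distance $r$ of $x^*,y^*,v^*$, respectively, some $x'\in X\cap N$ satisfies*
$$U(x')=U(x),\qquad F(x',y)=-v.$$

This holds for canonical perturbations: $x=(w,p)$, $X=X_0\times R^m$, the set $U(x)$ depends only on $w$, and $F(x,y)=F_0(w,y)-p$. By the implicit function theorem, it also holds if $U$ is fixed, $x^*\in\mathrm{int}\,X$, $F$ is $C^1$, and $\nabla_xF(x^*,y^*)$ has rank $m$. The latter is the ample parameterization condition of Dontchev and Rockafellar [5].

DEFINITION 4.2. *Let $\rho>0$. A closed convex set $U$ is* $\rho$-flat *at $(y_0,v_0)\in\Gamma_U$ if there is a subspace $E$ such that*
$$(y_0+\xi,v_0+\eta)\in\Gamma_U\qquad\forall\,\xi\in E,\ \eta\in E^\perp\text{ with }\|\xi+\eta\|<\rho.$$

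Equivalently, $P_U(y_0+v_0+w)=y_0+P_Ew$ for $\|w\|<\rho$.

Let $T$ be the face of $U$ that contains $y_0$ in its relative interior. Then $U$ is $\rho$-flat at $(y_0,v_0)$ for some $\rho$ if and only if
$$\dim T+\dim N_U(y_0)=m\qquad\text{and}\qquad v_0\in\mathrm{ri}\,N_U(y_0). \tag{18}$$
Indeed, $\mathrm{span}(T-y_0)$ and $\mathrm{span}\,N_U(y_0)$ are always orthogonal. Under flatness they contain $E$ and $E^\perp$, respectively, so they equal these spaces, and (18) follows. The converse holds because $N_U$ is constant on $\mathrm{ri}\,T$. The first condition in (18) says that $T$ is quasi-polyhedral in the sense of Burke and Moré [2]. The second is strict complementarity in geometric form.

THEOREM 4.3. *Suppose that the leader has full control of $F$ at $(x^*,y^*)$. Then the following are equivalent.*

(a) *For some gauge $\omega(t)=o(\sqrt t)$, the function $\omega(G_0)$ is a uniform parametric error bound near $(x^*,y^*)$.*

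(b) *$G_0$ is a uniform parametric error bound near $(x^*,y^*)$.*

(c) *There is $\rho>0$ such that $U(x)$ is $\rho$-flat at $(y,-F(x,y))$ for all $(x,y)\in\mathrm{Gr}\,S$ near $(x^*,y^*)$.*

*The implication* (c) $\Rightarrow$ (b) *does not require full control. If $U$ is fixed, then* (c) *is equivalent to* (18) *at $(y^*,v^*)$.*

The implication (c) $\Rightarrow$ (b) extends the polyhedral results of [8, 11]. The main point is (a) $\Rightarrow$ (c), which rests on the next lemma. Its proof uses Minty's parametrization of $\Gamma$ [13]. The passage from infinitesimal to finite distances in Step 2 is an argument familiar from John's work on quasi-isometries [7].

LEMMA 4.4. *Let $\omega(t)=o(\sqrt t)$ be a gauge, and let $\delta,r>0$. There is $\rho>0$, depending only on $\omega,\delta,r$, with the following property. If $U$ is closed and convex, $(y_0,v_0)\in\Gamma_U$, and*
$$\|h_U(y,v)\|\le\delta\,\omega(\gamma_U(y,v))\quad\text{whenever } y\in U,\ \|y-y_0\|\le r,\ \|v-v_0\|\le r, \tag{19}$$
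*then $U$ is $\rho$-flat at $(y_0,v_0)$.*

*Proof.* With $\varepsilon$ as in (6), choose $\rho\le r/2$ such that $16\,\varepsilon(16\rho^2)\le3/4$. Put $p_0=y_0+v_0$ and $D=p_0+2\rho\mathbb B$. Let $\mathcal R(p):=2P_U(p)-p$ be the reflection in $U$.

*Step 1: $\mathcal R$ is almost isometric at small scales.* Take distinct $p,p'\in\overline D$, and write $p=y+v$ and $p'=y'+v'$ with $(y,v),(y',v')\in\Gamma$. Put
$$a=y'-y,\qquad b=v'-v,\qquad \beta=\langle a,b\rangle,\qquad t=\|p'-p\|^2.$$
Then $0\le\beta\le t$.

The maps $P_U$ and $\mathrm{Id}-P_U$ are nonexpansive, so (19) applies to the crossed pairs $(y,v')$ and $(y',v)$. By Lemma 2.1(i), each of these has gap at most $\beta$. Hence $h_1:=h(y,v')$ and $h_2:=h(y',v)$ have norm at most $\sqrt{\varepsilon(t)\beta}$.

By Lemma 2.1(iv), the points $(y-h_1,v'+h_1)$ and $(y'-h_2,v+h_2)$ belong to $\Gamma$. With $w=h_2-h_1$, monotonicity gives $\langle a-w,w-b\rangle\ge0$. Therefore
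$$\beta\le\langle w,a+b\rangle\le2\sqrt{\varepsilon(t)\beta t},$$
that is, $\beta\le4\varepsilon(t)t$. Since $\|\mathcal R(p')-\mathcal R(p)\|^2=\|a-b\|^2=t-4\beta$, we obtain
$$(1-16\,\varepsilon(t))\,\|p'-p\|^2\le\|\mathcal R(p')-\mathcal R(p)\|^2\le\|p'-p\|^2. \tag{20}$$

*Step 2: $\mathcal R$ is isometric near $p_0$.* By (20), $\|\mathcal R(p')-\mathcal R(p)\|\ge\frac12\|p'-p\|$ on $\overline D$. Thus $\mathcal R(D)$ is open, by invariance of domain, and $\mathcal R(\partial D)$ does not meet the ball $D':=\mathcal R(p_0)+\rho\mathbb B$. The nonempty set $D'\cap\mathcal R(D)=D'\cap\mathcal R(\overline D)$ is both open and closed in $D'$. Hence $D'\subset\mathcal R(D)$.

Let $\mathcal T:D'\to D$ be the inverse of $\mathcal R$. It is 2-Lipschitz, so (20) gives
$$\|\mathcal T(z')-\mathcal T(z)\|\le\big(1-16\,\varepsilon(4\|z'-z\|^2)\big)^{-1/2}\|z'-z\|$$
for distinct $z,z'\in D'$. Divide a segment in $D'$ into equal pieces, add these inequalities, and let the length of the pieces tend to zero. This shows that $\mathcal T$ is nonexpansive. Since $\mathcal R$ is nonexpansive and maps $p_0+\rho\mathbb B$ into $D'$, it preserves distances on $p_0+\rho\mathbb B$.

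*Step 3: flatness.* For $p,p'\in p_0+\rho\mathbb B$ we now have $\beta=0$. Lemma 2.1(i) gives $\langle v',y'-y\rangle=0$. Subtracting the same equation for $p=p_0$, we obtain $\langle v',y-y_0\rangle=0$. Thus every such $v'$, including $v_0$, is orthogonal to
$$E:=\mathrm{span}\{P_U(p)-y_0:\ p\in p_0+\rho\mathbb B\}.$$
Consequently $p-p_0=(y-y_0)+(v-v_0)$ is the decomposition along $E$ and $E^\perp$. This means that $P_U(p)=y_0+P_E(p-p_0)$. □

LEMMA 4.5. *If $U$ is $\rho$-flat at $(y_0,v_0)$, then $\gamma(y,v)\ge\frac\rho2\|h(y,v)\|$ whenever $y\in U$ and $\|y-y_0\|+\|v-v_0\|<\rho/2$.*

*Proof.* Write $y-y_0=a_1+a_2$ and $v-v_0=b_1+b_2$, with $a_1,b_1\in E$ and $a_2,b_2\in E^\perp$. Flatness gives $h:=h(y,v)=a_2-b_1$. We may assume that $h\ne0$. Put
$$\lambda=\frac\rho{2\|h\|},\qquad \xi=a_1+\lambda b_1,\qquad \eta=b_2+\lambda a_2.$$
Then $\|\xi+\eta\|<\rho$, so $(y_0+\xi,v_0+\eta)\in\Gamma$. By Lemma 2.1(iii),
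$$\gamma(y,v)\ge\langle\lambda b_1-a_2,\ b_1-\lambda a_2\rangle=\lambda\|h\|^2=\tfrac\rho2\|h\|.\qquad\square$$

*Proof of Theorem* 4.3. Clearly (b) implies (a).

Assume (a). Let $(x,y)\in\mathrm{Gr}\,U$ and $v$ be sufficiently close to $(x^*,y^*)$ and $v^*$. Definition 4.1 provides $x'$ such that (4) holds at $(x',y)$, with $U(x')=U(x)$ and $F(x',y)=-v$. By (5),
$$\|h_{U(x)}(y,v)\|\le(2+L_F)\|y-y(x')\|\le(2+L_F)\,\delta\,\omega(\gamma_{U(x)}(y,v)).$$
Since $F$ is continuous, (19) therefore holds for $U(x)$ at $(y_0,-F(x,y_0))$, with the same constants, for all $(x,y_0)\in\mathrm{Gr}\,S$ near $(x^*,y^*)$. Lemma 4.4 gives (c).

Assume (c). Choose $\tau>0$ such that $(1+L_F)\tau<\rho/2$ and (c) holds within distance $2\tau$ of $(x^*,y^*)$. Let $(x,y)\in\mathrm{Gr}\,U$ be within distance $\tau$ of $(x^*,y^*)$. If $\|y-y(x)\|\ge\tau$, then (3) gives $G_0(x,y)\ge\nu\tau\|y-y(x)\|$. Otherwise Lemma 4.5 applies at $(y(x),-F(x,y(x)))$, and together with (5) it gives
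$$G_0(x,y)\ge\frac{\rho\nu}{2(1+L_F)}\|y-y(x)\|.$$
This proves (b).

Finally, a fixed set that is $\rho$-flat at $(y^*,v^*)$ is $(\rho/2)$-flat at all nearby points of $\Gamma_U$. This gives the last assertion. □

For linear constraints, we can now identify the condition that should replace linear independence and strict complementarity in [15, Prop. 3.9]. Let $U(x)=\{y:By\le b(x)\}$, where $b$ is continuous and $B$ has rows $B_i$. Let $I$ be the active set at $(x^*,y^*)$. A *multiplier* is a vector $u\ge0$, supported in $I$, with $B^\top u=v^*$.

COROLLARY 4.6. *If*
$$\mathrm{span}\{B_i:u_i>0\}=\mathrm{span}\{B_i:i\in I\}\qquad\text{for every multiplier }u, \tag{21}$$
*then $G_0$ is a uniform parametric error bound near $(x^*,y^*)$.*

*Conversely, suppose that $x=(b,p)$ is unrestricted, $U(x)=\{y:By\le b\}$, and $F(x,y)=F_0(y)-p$. If* (21) *fails, then no gauge $\omega(t)=o(\sqrt t)$ gives a uniform parametric error bound near $(x^*,y^*)$.*

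*Proof.* Put $H=\mathrm{span}\{B_i:i\in I\}$. Let $Z$ be the union of the cones generated by those subsets of $\{B_i:i\in I\}$ that do not span $H$. The set $Z$ is closed, and (21) says that $v^*\notin Z$.

Assume (21). There is $\rho>0$ such that the following hold for all $(x,y)\in\mathrm{Gr}\,S$ near $(x^*,y^*)$. The ball of radius $\rho$ about $v=-F(x,y)$ misses $Z$, and the constraints outside $I$ hold strictly on $y+\rho\mathbb B$.

The cone $K=N_{U(x)}(y)$ is generated by rows indexed in $I$ and contains $v$, so it spans $H$. Its relative boundary is the union of its proper faces and hence lies in $Z$. Thus $v+(H\cap\rho\mathbb B)\subset K$. Moving $y$ by a vector in $H^\perp\cap\rho\mathbb B$ preserves feasibility and the active set. Therefore condition (c) of Theorem 4.3 holds with $E=H^\perp$.

Conversely, let $u$ violate (21), let $J$ be its support, and choose $i\in I$ with $B_i\notin\mathrm{span}\{B_j:j\in J\}$. Increase the right-hand sides indexed by $I\setminus(J\cup\{i\})$ by an arbitrarily small amount. The point $y^*$ remains the reaction, and its normal cone is now generated by the rows indexed by $J\cup\{i\}$. This cone contains $v^*+tB_i$ but not $v^*-tB_i$ for $t>0$. Hence (18) fails, and so does (c). Theorem 4.3 completes the proof. □

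## 5. Examples with intermediate exponents

The following examples mark the limits of Theorem 4.3. In both of them $k>2$ is real and
$$\alpha=1-\frac1k\in\Big(\frac12,1\Big),\qquad U=\{y\in R^2:|y_1|^k\le y_2\},\qquad F(x,y)=y-x.$$
We work near $x^*=(0,-1)$ and $y^*=0$. The face $T$ is a point and $N_U(0)$ is a ray, so (18) fails. For $X=R^2$, therefore, no gauge $o(\sqrt t)$ applied to $G_0$ gives an error bound.

*Example* 5.1. Take away one direction from the leader by setting $X=\{0\}\times[-2,-1]$. Then $y(x)=0$. With $\lambda=y_2-x_2\ge1$, direct maximization gives
$$G_0(x,y)=c_k\lambda^{-1/(k-1)}|y_1|^{1/\alpha}+y_1^2+\lambda y_2$$
for a constant $c_k>0$. Thus $G_0(x,y)\asymp|y_1|^{1/\alpha}+y_2$ for $y\in U$ near $0$, and $G_0^\alpha$ is a uniform parametric error bound there. The points $y=(t,t^k)$ show that no larger exponent works.

Hence every exponent in $(1/2,1)$ can be optimal without full control. As Theorem 3.1 requires, the reaction is affine.

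*Example* 5.2. Let $X=R^2$, so that the leader has full control. Describe $U$ by the convex $C^2$ constraints
$$c_1(y)=|y_1|^k-y_2\le0,\qquad c_2(y)=-y_2\le0,$$
which satisfy the Slater condition. The KKT formulation [15, sect. 6] penalizes $K:=-\langle u,c(y)\rangle$ subject to
$$c(y)\le0,\qquad u\ge0,\qquad x-y=u_1\nabla c_1(y)+u_2\nabla c_2(y).$$

For such triples with $(x,y)$ near $(x^*,y^*)$, the number $\lambda:=u_1+u_2=y_2-x_2$ is close to $1$. With $s=y_2-|y_1|^k$, we have $K=\lambda s+u_2|y_1|^k$. The point $y'=(y_1,|y_1|^k)$ is the projection onto $U$ of $x'=y'+\lambda\nabla c_1(y')$. Since $P_U$ is nonexpansive,
$$\|y-y(x)\|\le\|y-y'\|+\|x'-x\|\le2s+ku_2|y_1|^{k-1}\le CK^\alpha.$$

To see that $\alpha$ is optimal, take $y=(t,t^k)$, $u=(0,1)$, and $x=(t,t^k-1)$ with small $t>0$. Then $K=t^k$. The reaction is $(\tau,\tau^k)$, where $0<\tau<t$ and
$$t-\tau=k\tau^{k-1}(1+\tau^k-t^k).$$
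Hence $\|y-y(x)\|\ge t-\tau\sim kt^{k-1}=kK^\alpha$ as $t\downarrow0$.

Thus the KKT term admits every intermediate exponent even under full control. If the redundant constraint $c_2$ is deleted, the same estimate with $u_2=0$ gives $\|y-y(x)\|\le CK$. For this one lower level problem, the optimal exponent is therefore $1/2$ for the gap function, and either $\alpha$ or $1$ for the KKT term, depending on how $U$ is described. This illustrates the difference between the two formulations noted in [15, Rem. 6.3].
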